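# Recovering Matroids from a Sum of Rank Functions

Claude

*Autonomous unpublished manuscript*

Cunningham's membership algorithm for matroid polyhedra extends to positive combinations of rank functions, provided that each matroid has its own oracle. Suppose instead that only the sum $f$ of $k$ rank functions on an $n$-element set can be evaluated. It is shown that one cannot efficiently build oracles for the summands, or for any other matroids whose positive combination approximates $f$ within a factor $(1-\varepsilon)k$. For fixed $k\ge2$ and $\varepsilon>0$, the number of matroids times the number of evaluations of $f$ per answer must be $2^{\Omega(n^{1/6})}$. The oracles may consult $f$ at every query and may share random bits, but their answers may not depend on earlier queries. The factor $k$ is attained in polynomial time. For Cunningham's second extension, to ranks of neighbourhoods in a bipartite graph of maximum degree $k$, the factor $k$ is shown to be best possible even with unlimited computation.

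## 1. INTRODUCTION

Let $r_1,\dots,r_m$ be rank functions of matroids on an $n$-element set $E$, and let $f=\sum a_ir_i$, where each $a_i>0$. We call $f$ a *rank combination*. Cunningham [4, Section 6] showed that his membership algorithm can be extended to minimize $f(X)-x(X)$, for a given vector $x$. The extension needs an oracle for each matroid. For a single rank function, and for a cut function, he observed that the underlying structure can be recovered from function values. For rank combinations he reported that he had no method using function values alone.

We show that the structure of a rank combination cannot be recovered efficiently, and we determine the best approximation to it that can. Say that $g$ *approximates $f$ with ratio $\alpha$* if $g\le f\le\alpha g$. A sum of $k$ rank functions is approximated with ratio $k$ by a single rank function, which can be evaluated in polynomial time (Lemma 2.2). Our main result is that this ratio cannot be improved.

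A *scheme* for sums of $k$ rank functions consists of a number $a>0$, its *scale*, and a procedure which has access to a random string $\omega$ and to an oracle for $f$. Given $X\subseteq E$, the procedure calls the oracle at most $Q$ times and returns a number $R^f_\omega(X)$. Its computation is otherwise unrestricted. The scheme has *ratio* $\alpha$ if, whenever $f$ is a sum of $k$ matroid rank functions on $E$:

(a) $R^f_\omega$ is a matroid rank function for every $\omega$;

(b) $a\,\mathbb E_\omega R^f_\omega$ approximates $f$ with ratio $\alpha$.

This covers any method which, after some preprocessing, supplies weights $a_1,\dots,a_m$ and subroutines for rank functions $r_1,\dots,r_m$, where the subroutines may themselves call $f$. Indeed, if $\sum a_ir_i\le f$, then $a_i\le k$ unless $r_i=0$. Choose $i$ and $\theta\in[0,k)$ uniformly, and answer with $r_i$ if $\theta<a_i$ and with $0$ otherwise. The result is a scheme of scale $km$, in which the preprocessing is counted in $Q$.

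**THEOREM 1.1.** *Let $k\ge2$ and $0<\varepsilon<1$, and suppose that $t=\lfloor \varepsilon n^{1/6}/(20k)\rfloor\ge2$. Every scheme of ratio $(1-\varepsilon)k$ for sums of $k$ rank functions on $n$ elements satisfies $aQ\ge 2^t/n$.*

In particular, a sum of two rank functions cannot be efficiently taken apart, even if we accept other matroids, arbitrary weights, and an error factor of $1.99$. The theorem concerns recovery of the matroids. The minimization problem itself can be solved in the oracle setting by the general algorithms of [11, 13].

Cunningham's second extension treats $f(X)=r(N(X))$, where $N(X)$ is the neighbourhood of $X$ in a bipartite graph and $r$ is a rank function on the other side. A *polymatroid function* is a nondecreasing submodular function vanishing on $\emptyset$. It is a *$k$-polymatroid function* if it is integer-valued and at most $k$ on singletons. If the degrees are at most $k$, then $r(N(X))$ is a $k$-polymatroid function, and every such function arises in this way [10]. Ratio $k$ is again attainable. For this class a better approximation need not exist at all.

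**THEOREM 1.2.** *For every $k\ge2$ and every $\alpha<k$ there is a $k$-polymatroid function which no rank combination approximates with ratio $\alpha$.*

There are earlier positive results on recovery. Cut functions are treated in [5]. Chakrabarty and Huang [3] recover a combination of rank-one matroids with a number of calls polynomial in $n$ and in the number of matroids. The structure of exact decompositions into rank functions is studied by Bonin and Chun [2].

The closest oracle lower bounds are those of Goemans, Harvey, Iwata and Mirrokni [9] and of Svitkina and Fleischer [14]. We borrow their device of hiding a set of low rank under a truncation. In their setting the oracle is withdrawn before the approximation is evaluated, and a single matroid is already hard. In ours the oracle remains available, as for the local computation algorithms of [12], and a single matroid is trivial.

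The question of how well rank combinations approximate polymatroid functions was raised by Devanur *et al.* [6], and again in [7]. The authors of [6] note upper bounds, and a lower bound which is a constant greater than one. Theorem 1.2 gives the exact answer for $k$-polymatroid functions. The last step of its proof adapts a construction of Balcan and Harvey [1].

Section 2 contains preliminary facts and explains the idea behind Theorem 1.1. Section 3 constructs the matroids, and Section 4 proves the theorem. Section 5 proves Theorem 1.2. Some consequences and open questions are collected in Section 6.

## 2. THE IDEA OF THE CONSTRUCTION

We write $X+e$ and $X-e$ for the addition and deletion of an element, $z^+$ for $\max(z,0)$, and $[q]$ for $\{1,\dots,q\}$. Matroid rank functions are exactly the $1$-polymatroid functions. An element $e\in X$ is a *coloop of $X$* if $r(X-e)<r(X)$. Such an element belongs to every basis of $X$, which gives the following fact.

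**LEMMA 2.1.** *A set $X$ has at most $r(X)$ coloops.*

The next two lemmas are also standard.

**LEMMA 2.2.** *If $f$ is a $k$-polymatroid function, then $r(X)=\min(f(Y)+|X\setminus Y|:Y\subseteq X)$ is a matroid rank function, and $r\le f\le kr$.*

*Proof.* The first assertion is due to Edmonds [8]. Taking $Y=X$ gives $r\le f$. For every $Y\subseteq X$ we have $f(X)\le f(Y)+k|X\setminus Y|$, so $f\le kr$. ∎

Evaluating $r$ is a submodular function minimization. Thus there is a scheme of ratio $k$ and scale $1$ with $Q$ polynomial in $n$.

**LEMMA 2.3.** *Let $\rho$ be a matroid rank function on $E$, let $S\subseteq E$, and let $\sigma,K$ be nonnegative integers. Then*
$$X\mapsto\min\bigl(K,\ \rho(X),\ \sigma+\rho(X\cup S)-\rho(S)\bigr)$$
*is a matroid rank function.*

*Proof.* Denote the third term by $\rho'(X)$. Both $\rho$ and $\rho'$ are nondecreasing and submodular, and
$$\rho(X)-\rho(X\cap Y)\ge\rho'(X)-\rho'(X\cap Y)\ge\rho'(X\cup Y)-\rho'(Y).$$
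Hence $\min(\rho,\rho')$ is submodular, and so is a rank function. Taking the minimum with $K$ is truncation. ∎

To motivate the construction, consider a set $P$, called a row, which is divided into $k$ equal parts. In each of $k$ matroids, one part consists of coloops and the rest of the row has small rank. Each part is used once. Then $f(P)$ is close to $|P|$, although every element has value $k$. The row alone gives no indication of which part goes with which matroid.

We attach a row to each element $y$ of another set $A$ of small rank, called a block. One element $e$ of $A$ is the target. For each $y\ne e$, the elements of its row other than $y$ are put into a set $S$. By coordinating the assignments of parts in different rows, we arrange that $S$ spans $e$ in none of the $k$ matroids.

A scheme which is asked about one row cannot find the block. By Lemma 2.1, the matroids in which it makes $y$ a coloop of its row therefore have total weight about $1$ at most, on average. A scheme which is asked about the block cannot identify the target. In nearly all of its remaining matroids, $S$ will consequently span $e$. Thus it obtains weight $1$ where the true summands obtain weight $k$. Using many blocks, and lowering the rank of $S$, turns this into a gap between function values.

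## 3. THE MATROIDS

Fix integers $k,t,u\ge2$ and a prime $p\ge ukt$, and suppose that $n\ge64p^6$. Put
$$K=2p^2,\qquad \sigma=2pt.$$

Take $K$ disjoint copies of the affine plane $\mathbb Z_p^2$. We call them *blocks*, and their elements *points*. For $0\le j<k$, a *$j$-line* is a line of slope $j$ in a block. In this section and the next, "line" means a $j$-line for some such $j$.

For each point $y$ form a *row* $P_y$, consisting of $y$ and $ukt-1$ new elements. Divide it into *parts* $Z_y^0,\dots,Z_y^{k-1}$ of size $ut$, with $y\in Z_y^0$. The rows are disjoint, and their union $W$ has at most $2p^5$ elements.

An instance is specified by a choice of one point in each block, its *target*, and by an injection of $W$ into $E$, the *placement*. We identify $W$ with its image. Let $B$ be the set of targets, and let
$$S=\bigcup(P_y-y:\ y\text{ a point},\ y\notin B).$$

A point $y\notin B$ lies on a $j$-line through the target of its block for at most one $j$. Let $\iota(y)$ be this $j$ if it exists, and put $\iota(y)=0$ for all other points, including the targets. Define
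$$C_y^j=P_y\setminus Z_y^{\,j-\iota(y)},$$
where the superscript is read modulo $k$. Thus $y\notin C_y^j$ if and only if $j=\iota(y)$.

Say that $X\subseteq E$ *$j$-reaches* the point $y$ if $y\in X$, or if $y\in C_y^j$ and $|X\cap C_y^j|\ge t$. Let $\nu_j(X,L)$ be the number of points of $L$ that $X$ $j$-reaches. Put
$$\eta_j(X)=\sum_y(|X\cap C_y^j|-t)^+ +\sum_L(\nu_j(X,L)-t)^+,\tag{3.1}$$
where the sums are over all points and all $j$-lines, respectively.

**LEMMA 3.1.** *The function $\rho_j(X)=|X|-\eta_j(X)$ is a matroid rank function.*

*Proof.* Represent each row by real vectors. The elements of $C_y^j$ are placed in general position in a space of dimension $t$, and each remaining element receives a new dimension. Take the direct sum of these spaces, together with a new dimension for each element of $E\setminus W$.

The span of $X$ has dimension $|X|$ minus the first sum in (3.1). The vectors $v_y$ representing the points lie in different summands. The span of $X$ contains a linear combination of the $v_y$ exactly when $X$ $j$-reaches every point having a nonzero coefficient.

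For each $j$-line $L$, choose a $t\times p$ matrix $H_L$, with columns indexed by $L$, in which any $t$ columns are independent. Factor out the span of all the vectors $\sum(c_yv_y:y\in L)$ with $H_Lc=0$, taken over all $j$-lines $L$. This subspace meets the span of $X$ in a space whose dimension is the second sum in (3.1). Hence $\rho_j$ is the rank function of the vectors in the quotient. ∎

By Lemma 2.3,
$$r_j(X)=\min\bigl(K,\ \rho_j(X),\ \sigma+\rho_j(X\cup S)-\rho_j(S)\bigr)\tag{3.2}$$
is a matroid rank function. Our instance is $f=r_0+\dots+r_{k-1}$.

**LEMMA 3.2.** *We have $f(S)\le k\sigma$ and $f(B)=kK$.*

*Proof.* The first assertion is immediate from (3.2). For the second, compare the terms of $\eta_j(S\cup B)$ with those of $\eta_j(S)$. Only rows and $j$-lines containing a target can contribute differently.

The row of a target $e$ meets $S\cup B$ only in $e$, so its term is zero. Every other point $y$ of the $j$-line through $e$ has $y\notin C_y^j$ and $y\notin S\cup B$. Hence $y$ is not $j$-reached, and the term of this line is also zero. Therefore $\rho_j(S\cup B)-\rho_j(S)=|B|=K$. It follows that $\rho_j(B)=K$ and $r_j(B)=K$. ∎

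We next define simpler functions, in which only one row or block $U$ is present. Put
$$\eta_j^U(X)=\begin{cases}(|X\cap C_y^j|-t)^+&\text{if }U=P_y,\\[2pt] \sum\bigl((|X\cap L|-t)^+:L\text{ a $j$-line in }U\bigr)&\text{if $U$ is a block,}\end{cases}$$
and
$$r_j^U(X)=\min(K,|X|-\eta_j^U(X)),\qquad f_U=\sum_jr_j^U.$$
Each $r_j^U$ is the rank function of a truncated partition matroid. Thus $f_U$ is a legitimate input for a scheme.

The essential property is that *$f_U$ depends only on the placement of $U$, and not on the targets*. This is clear for a block. For a row, changing $\iota(y)$ merely permutes the summands. In fact $f_{P_y}$ is determined by the unordered partition of the image of $P_y$ into parts. For a row $P$ and a block $A$ we also have
$$\frac{f_P(P)}{|P|}\le\frac{k(ut+t)}{ukt}=1+\frac1u,\qquad \frac{f_A(A)}{|A|}\le\frac{kpt}{p^2}\le\frac1u.\tag{3.3}$$

Given $U$, call a set $D\subseteq W\setminus U$ *revealing* if $|D|=p$, or if $|D|=t$ and $D$ lies in one row or one line. Fix a linear order of $E$. For $X\subseteq E$, let $X^*$ consist of the first $\min(K,|X\setminus U|)$ elements of $X\setminus U$.

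**LEMMA 3.3.** *If $X^*$ contains no revealing set, then $f(X)=f_U(X)$.*

*Proof.* First suppose that $X^*=X\setminus U$. We claim that $\eta_j(X)=\eta_j^U(X)$.

Let $U$ be a block. Every row contains at most $t-1$ elements of $X\setminus U$, and the only element of $P_y$ which can belong to $U$ is $y$. Thus the first sum in (3.1) vanishes, and a point is $j$-reached only if it belongs to $X$. Lines outside $U$ contain fewer than $t$ elements of $X$, and the claim follows.

Let $U$ be a row. Every other row $P_y$ contains fewer than $t$ elements of $X$. Its term vanishes, and $y$ is $j$-reached only if $y\in X$. A $j$-line therefore has at most $t-1$ reached points outside $U$, and at most one in $U$. The second sum in (3.1) vanishes, and the claim again follows.

Now $X$ has fewer than $p$ elements in $W\setminus U$, and $|X\cap U|-\eta^U_j(X)\le pt$. Hence
$$\rho_j(X)\le pt+p+|X\setminus W|\le\sigma+|X\setminus W|.$$
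The elements of $E\setminus W$ are coloops for $\rho_j$, so the third term of (3.2) is at least $\sigma+|X\setminus W|$. It can therefore be omitted, and $r_j(X)=r_j^U(X)$.

Finally, suppose that $X^*\ne X\setminus U$. Applying the first case to $X^*$ gives $r_j(X^*)=r_j^U(X^*)=K$. By monotonicity $r_j(X)=r_j^U(X)=K$. ∎

## 4. THE ORACLE BOUND

Fix a scheme of ratio $\alpha$. Choose the targets and the placement uniformly at random, independently of each other and of $\omega$. Let $R$ be the rank function that the scheme produces from $f$. Let $R_U$ be the one that it produces from $f_U$, using the same $\omega$. For a block $A$ define
$$G_A=\{y\in A:\ R_{P_y}(P_y-y)=R_{P_y}(P_y)\}.$$
Whether $y\in G_A$ depends only on $\omega$ and on the placement of $P_y$. In particular, $G_A$ does not depend on the targets.

We shall compare $R$ with $R_A$ on $G_A$. Some care is needed, because this set carries one bit of information about each of the hidden rows.

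**LEMMA 4.1.** *Let $A$ be a block, let $e$ be its target, and let $y$ be a fixed point. If $(U,X)$ is one of*
$$(P_y,P_y),\quad(P_y,P_y-y),\quad(A,G_A),\quad(A,G_A-e),$$
*then $\Pr(R(X)\ne R_U(X))\le Q2^{-t}$.*

*Proof.* Run the procedure on input $X$ with oracle $f_U$. If $R(X)\ne R_U(X)$, then this run queries a set $Y$ with $f(Y)\ne f_U(Y)$. By Lemma 3.3, $Y^*$ contains a revealing set.

Fix a revealing set $D$, as a subset of $W$ before placement. Condition on $\omega$, the targets, and the placement of $W\setminus D$. This determines $f_U$. Since $D$ meets at most $|D|$ rows, there remain at most $2^{|D|}$ possibilities for $X$. There are consequently at most $2^{|D|}Q$ possible sets $Y^*$.

Each of these sets has at most $K$ elements, so the probability that $D$ is placed inside it is at most $(K/(n-|W|))^{|D|}$. Since $n-|W|\ge48p^6$, we obtain
$$\Pr(R(X)\ne R_U(X))\le Q\sum_D\beta^{|D|},\qquad\text{where }\beta=\frac1{12p^4}.$$

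There are at most $4p^4$ rows and lines, each having at most $p$ elements. As $t\ge2$, the revealing sets of size $t$ contribute at most $4p^4(p\beta)^t\le2^{-t-1}$ to the sum. Those of size $p$ contribute at most
$$\binom{|W|}{p}\beta^p\le(3|W|\beta/p)^p\le2^{-p}\le2^{-t-1}.\qquad∎$$

**LEMMA 4.2.** *If $e$ is the target of a block $A$, then*
$$a\Pr\bigl(R(S+e)>R(S)\bigr)\le1+\frac2u+4ap^2Q2^{-t}.$$

*Proof.* Consider the following events:

(i) $e\notin G_A$;

(ii) $e$ is a coloop of $G_A$ with respect to $R_A$;

(iii) $R(X)\ne R_U(X)$ for one of the pairs in Lemma 4.1, where $y$ ranges over $A$.

Suppose that none of them occurs. Then, with respect to $R$, each $y\in G_A-e$ is spanned by $P_y-y\subseteq S$, and $e$ is spanned by $G_A-e$. Hence $R(S+e)=R(S)$. It remains to bound the three probabilities.

For (i), fix $y\in A$ and put $P=P_y$. Condition on $\omega$ and on the unordered partition of the image of $P$ into parts. This determines $R_P$. The parts have equal size, so $y$ is still uniformly distributed over the image of $P$. By Lemma 2.1, condition (b) applied to $f_P$, and (3.3),
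$$a\Pr(y\notin G_A)\le\frac{a\,\mathbb E R_P(P)}{|P|}\le1+\frac1u.$$
Since $e$ is independent of $\omega$ and of the placement, the same bound holds with $e$ in place of $y$.

For (ii), condition on $\omega$ and on the whole placement. This determines $R_A$ and $G_A$, while $e$ remains uniform in $A$. The set $G_A$ has at most $R_A(A)$ coloops. Thus $a$ times the probability of (ii) is at most $a\,\mathbb ER_A(A)/|A|\le1/u$.

Finally, by Lemma 4.1, the probability of (iii) is at most $(2p^2+2)Q2^{-t}$. ∎

*Proof of Theorem* 1.1. Put $u=\lceil4/\varepsilon\rceil\le5/\varepsilon$. By Bertrand's postulate there is a prime $p$ with $ukt\le p\le2ukt$. Then $p\le n^{1/6}/2$, so the construction applies. Submodularity gives
$$R(B)\le R(S)+\sum(R(S+e)-R(S):e\in B).$$
Multiply by $a$ and take expectations. By condition (b) and Lemmas 3.2 and 4.2,
$$\frac{kK}{\alpha}\le k\sigma+K\Bigl(1+\frac2u+4ap^2Q2^{-t}\Bigr).$$
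Here $k\sigma/K=kt/p\le1/u$. For $\alpha=(1-\varepsilon)k$ we have $k/\alpha\ge1+\varepsilon\ge1+4/u$. It follows that
$$aQ\ge\frac{2^t}{4up^2}\ge\frac{2^t}{n}.\qquad∎$$

## 5. POLYMATROIDS FROM BIPARTITE GRAPHS

The argument above depends on the scheme not knowing the target. For Theorem 1.2 nothing can be hidden. Instead we construct a $k$-polymatroid function in which every element behaves as a target. The notation of this section is independent of that of Sections 3 and 4.

Fix $k\ge2$ and an integer $u\ge1$. For a large integer $h$, put
$$d=uk,\qquad m=h(d+4k^2),\qquad q=um.$$
Let $V$ be the union of $q$ disjoint *rows* $P_1,\dots,P_q$ of size $d$. For each $b\in[q]$, obtain $S_b$ from $V$ by deleting $P_b$ and one element of every other row. For $J\subseteq[q]$ write $S_J=\bigcap(S_b:b\in J)$, with $S_\emptyset=V$. We require that
$$S_J\text{ meets fewer than $h$ rows whenever }|J|\ge h.\tag{5.1}$$
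If the single elements are deleted uniformly and independently, then (5.1) fails with probability at most $q^h(qd)^h(1-1/d)^{h^2}$. This is less than $1$ when $h>d\ln(q^2d)$. Since $q$ is linear in $h$, a suitable choice exists.

**LEMMA 5.1.** *For any matroid on $V$ with rank function $r$,*
$$\sum_b\sum_{e\in P_b}\bigl(r(S_b+e)-r(S_b)\bigr)\le d\,r(V)+\sum_br(P_b).$$

*Proof.* Obtain $G_b$ from $P_b$ by deleting its coloops. By Lemma 2.1, at most $\sum_b r(P_b)$ elements are deleted in all. The set $S_b$ spans $G_i$ for every $i\ne b$, because it omits only one element of $P_i$.

There are at most $r(V)$ indices $b$ for which $G_b$ is not spanned by the union of the other $G_i$. Indeed, choosing one unspanned element for each such index gives an independent set. For all other indices, $S_b$ spans $G_b$. ∎

**LEMMA 5.2.** *There is a $k$-polymatroid function $F$ on $V$ such that $F(V)\le m$ and, for all $b$ and all $e\in P_b$,*
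$$F(P_b)\le d+k,\qquad F(S_b+e)-F(S_b)=k.$$

*Proof.* For $X\subseteq V$ and $J\subseteq[q]$ define
$$w(X,J)=|X\setminus S_J|+(k-1)\,|\{b\in J:X\cap P_b\ne\emptyset\}|$$
and $\phi(X,J)=m-k|J|+w(X,J)$. Abbreviate $w(X,[q])$ to $w(X)$, and note that $S_{[q]}=\emptyset$. Let $F(X)$ be the minimum of $w(X)$ and of all $\phi(X,J)$ with $|J|\le h$. Clearly $F$ is integer-valued and nondecreasing, vanishes on $\emptyset$, and is at most $k$ on singletons.

The function $w(X,J)$ is a sum of products of two indicators, one that $X$ meets a fixed set and one that $J$ meets a fixed set. For such an indicator, the value on a union is the maximum of the two values, and the value on an intersection is at most their minimum. The rearrangement inequality therefore gives
$$w(X,J)+w(Y,J')\ge w(X\cup Y,J\cap J')+w(X\cap Y,J\cup J').$$
The same inequality holds for $\phi$.

These inequalities prove $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$, except when $F(X)=\phi(X,J)$ and $F(Y)=\phi(Y,J')$ with $|J\cup J'|>h$. In that case, $F(X)\le\phi(X,\emptyset)=m$ implies $|X\setminus S_J|\le kh$, and similarly for $Y$. Thus $X\cap Y$ has at most $2kh$ elements outside $S_{J\cup J'}$. By (5.1),
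$$F(X\cap Y)\le w(X\cap Y)\le h(d+k)+2k^2h\le m-2kh\le\phi(X\cap Y,J\cup J').$$
So the submodular inequality holds in this case too.

We have $F(V)\le m$, $F(P_b)\le w(P_b)\le d+k$, and $F(S_b)\le\phi(S_b,\{b\})=m-k$. The set $S_b+e$ meets every row, so $w(S_b+e,J)\ge k|J|$ for every $J$. Since $kq\ge m$, it follows that $F(S_b+e)\ge m$. One element can increase $F$ by at most $k$, and the last assertion follows. ∎

It remains to turn this gap in increments into a gap in values. We take many copies of $F$ and lower the values of certain nearly disjoint sets. As in [1], a truncation ensures that only a few of these sets interact. Put
$$s=2uk,\qquad\kappa=2ms,\qquad K=u\kappa,$$
so that $kK=ms^2$. Let $E=[K]^q\times V$. Let $\hat F$ be the direct sum of copies of $F$ on the sets $\{v\}\times V$, for $v\in[K]^q$.

A *line* $\ell$ of direction $b$ consists of $K$ points of $[K]^q$ which differ only in coordinate $b$. For such a line, and for $e\in P_b$, put
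$$S(\ell)=\ell\times S_b,\qquad B(\ell,e)=\ell\times\{e\}.$$
The sets $B(\ell,e)$ partition $E$.

**LEMMA 5.3.** *There is a $k$-polymatroid function $f\le\hat F$ such that $f(S(\ell))\le\kappa$ and $f(B(\ell,e))=kK$ for all such $\ell$ and $e$.*

*Proof.* For a set $L$ of lines, write $S(L)=\bigcup(S(\ell):\ell\in L)$ and
$$\psi(X,L)=\kappa|L|+\hat F(X\cup S(L))-\sum(\hat F(S(\ell)):\ell\in L).$$
Since $\hat F$ is nondecreasing and submodular,
$$\psi(X,L)+\psi(Y,L')\ge\psi(X\cup Y,L\cup L')+\psi(X\cap Y,L\cap L').\tag{5.2}$$
A point on $i\ge1$ lines of $L$ contributes at least $-m(i-1)\ge-m\binom i2$ to the last two terms of $\psi$. Two lines share at most one point. Hence, for $|L|\le2s$,
$$\psi(X,L)\ge\kappa|L|-m\binom{|L|}2\ge ms|L|.\tag{5.3}$$

Let $f(X)$ be the minimum of $kK$ and of all $\psi(X,L)$ with $|L|\le s$. Then $f$ is integer-valued and nondecreasing, and $f(\emptyset)=0$. Taking $L=\emptyset$ gives $f\le\hat F$. Taking $L=\{\ell\}$ gives $f(S(\ell))\le\kappa$.

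If $f(X)$ or $f(Y)$ equals $kK$, the submodular inequality follows from monotonicity. Otherwise apply (5.2) to minimizing sets $L,L'$. The only difficulty arises when $|L\cup L'|>s$. But then (5.3) gives $\psi(X\cup Y,L\cup L')\ge ms^2\ge f(X\cup Y)$, which suffices.

Finally, let $|L|\le s$, and let $\ell$ have direction $b$. At least $K-|L|$ points of $\ell$ lie on no other line of $L$. In the copy of $V$ at such a point, $S(L)$ is either empty or equal to $S_b$. In both cases, adding $e$ increases $F$ by $k$. Thus, by (5.3),
$$\psi(B(\ell,e),L)\ge\psi(\emptyset,L)+k(K-|L|)\ge kK.\qquad∎$$

*Proof of Theorem* 1.2. Let $r$ be a matroid rank function on $E$. For a line $\ell$ of direction $b$, submodularity shows that $r(B(\ell,e))$ is at most $r(S(\ell))$ plus the number of $v\in\ell$ for which $\{v\}\times S_b$ does not span $(v,e)$. Summing, and applying Lemma 5.1 in each copy of $V$, we obtain
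$$\sum_{\ell,e}r(B(\ell,e))\le d\sum_\ell r(S(\ell))+\sum_v\Bigl(d\,r(\{v\}\times V)+\sum_br(\{v\}\times P_b)\Bigr).$$
This inequality is linear, so it holds for every rank combination $g$.

Suppose that $g\le f\le\alpha g$, where $f$ is given by Lemma 5.3. With $n=|E|$, there are $n/K$ pairs $(\ell,e)$ and $n/(qd)$ points $v$. Hence
$$\frac{nk}{\alpha}\le n\Bigl(\frac\kappa K+\frac mq+\frac{d+k}d\Bigr)=n\Bigl(1+\frac3u\Bigr).$$
Since $u$ can be arbitrarily large, the theorem follows. ∎

## 6. SOME REMARKS

*Dependence on $n$*

Theorem 1.1 allows $k$ to grow. Suppose that $aQ\le n^c$ for a constant $c$, and take $\varepsilon=1/2$ and
$$k=\left\lfloor\frac{n^{1/6}}{40((c+1)\log_2n+2)}\right\rfloor.$$
For large $n$ the ratio must exceed $k/2$. Thus, for sums of at most $n$ rank functions, schemes with polynomially bounded $aQ$ have ratio $\Omega(n^{1/6}/\log n)$.

In the other direction, the algorithm of [9] finds an approximation of ratio $O(\sqrt n\log n)$ which is the square root of a nonnegative additive function. Such a function is a positive combination of rank-one matroid rank functions, and so it yields a scheme. We have not determined the correct exponent.

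*Intermediate Classes*

For $1\le j\le k$, the best ratio with which positive combinations of $j$-polymatroid functions approximate all $k$-polymatroid functions is exactly $k/j$. For the upper bound, replace $|X\setminus Y|$ by $j|X\setminus Y|$ in Lemma 2.2. A smaller ratio, followed by an application of Lemma 2.2 to each summand, would contradict Theorem 1.2.

*Oracles with Memory*

In a scheme the matroid is determined by $f$ and $\omega$. One could instead let the procedure remember earlier queries, and require only that its answers remain consistent with some good approximation. Lemma 4.1 does not apply to such a procedure, since it could remember the rows when asked about the block. Whether Theorem 1.1 extends to this setting remains open. Theorem 1.2 does not depend on any model of computation.
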